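# Functional-Input Gaussian Processes Emulate the Scattering Map at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gaussian process (GP) surrogates with a Matérn kernel of the $L_2$ distance are used for simulators whose input is a function, but the error bound proved for them is logarithmic in the number $n$ of runs. We ask how fast such a surrogate converges on the simulator that motivated it, the map from a refractive index to its far-field pattern. Outputs are noise-free, kernel parameters are fixed, and inputs lie in a bounded subset of a reproducing kernel Hilbert space (RKHS) with a continuous kernel. We prove that every functional whose Taylor coefficients grow at most geometrically in Hilbert–Schmidt norm, uniformly near the input set, belongs to the RKHS of the surrogate. This includes the far-field map in two and three dimensions. For independent inputs from a distribution with convex support and superpolynomially small ball probabilities, the mean squared error is then almost surely $O(n^{-1}\log n)$. Unless the functional vanishes, the error is almost surely not $O(n^{-1-\varepsilon})$ for any $\varepsilon>0$. Both conclusions hold for every Matérn smoothness and lengthscale.

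## 1. Introduction

When a computer model is expensive to run, it is commonly replaced by a GP surrogate trained on a small number of runs. In inverse scattering, the input of the computer model is a function describing a medium, and the output is the far-field pattern of a scattered wave. For this setting, Sung, Wang, Cakoni, Harris and Hung (2022) introduced a linear and a nonlinear kernel defined directly on a function space. The resulting surrogates were used for Bayesian inversion by Sung, Song and Hung (2023).

The nonlinear kernel is a Matérn function of the $L_2$ distance. Theorem 2 of Sung et al. (2022) bounds its mean squared prediction error by a negative power of $\log n$, up to a factor $\log\log n$. That bound concerns a functional drawn from the GP, whereas the scattering simulator is one particular analytic map. This raises two questions. Does the scattering map belong to the RKHS of the nonlinear kernel, and at what rate does the surrogate converge to it?

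For inputs in $\mathbb R^m$ the first question is easy, because the Matérn RKHS is a Sobolev space of order $\nu+m/2$ and a smooth function can be multiplied by a cutoff. That argument has no limit as $m\to\infty$. Isotropic processes on a Hilbert space are rigid (Berman, 1980), and on a ball of $L_2$ the RKHS does not even contain the constants. The closest positive result known to us comes from metric geometry. Meckes (2020) proved that Gaussian bounded subsets of a Hilbert space have finite magnitude, which says that their RKHS contains the constants when $\nu=1/2$.

Polynomial rates for analytic solution maps are known for sparse polynomial methods (Cohen and DeVore, 2015), and kernels have been tailored to such maps (Griebel and Rieger, 2017). For standard radial kernels, the analysis of Batlle et al. (2024) uses a finite-dimensional projection and fill distances. Limits on the rate for smooth targets are known in fixed dimension, from boundary effects (Johnson, 1998) and from saturation theorems (Schaback and Wendland, 2002; Wenzel, 2026). Those limits depend on the smoothness of the kernel. We know of no earlier result that determines the rate of the isotropic kernel on $L_2$ for the solution map of a partial differential equation.

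We answer both questions for input sets that are bounded in an RKHS with a continuous kernel, such as the Sobolev balls of Sung et al. (2022). First, the RKHS of the surrogate contains all *Hilbert–Schmidt analytic* functionals, and the far-field map is one of them when $d=2,3$. Standard arguments then give errors of order $n^{-1/2}$, up to a logarithm. Second, for convex input sets and well-separated designs, the exponent $1/2$ cannot be improved for *any* nonzero functional in this class, not even a linear one.

Section 2 recalls the model. Section 3 states the general results, and Section 4 applies them to scattering. Section 5 discusses their limitations. All proofs are in the Supplementary Materials.

## 2. The Surrogate Model and the Input Sets

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. We write $\|\cdot\|$ for the norm of $L_2(\Omega)$ or of $L_2(\Omega^k)$. The nonlinear kernel is

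$$K(g,g')=\psi(\gamma\|g-g'\|),\qquad \psi(r)=\frac{(2\sqrt\nu r)^\nu B_\nu(2\sqrt\nu r)}{\Gamma(\nu)2^{\nu-1}},\tag{2.1}$$

where $B_\nu$ is the modified Bessel function of the second kind and $\nu,\gamma>0$ are fixed. Its RKHS on a set $V\subset L_2(\Omega)$ is $\mathcal N_K(V)$, with norm $\|\cdot\|_{\mathcal N}$.

The simulator is a deterministic functional $F:V\to\mathbb R$. Given distinct inputs $g_1,\dots,g_n$, the GP predictor is

$$\hat F_n(g)=\mathbf k_n(g)^T\mathbf K_n^{-1}\mathbf y_n,\qquad \hat F_0=0,\tag{2.2}$$

where $\mathbf y_n=(F(g_i))_i$, $\mathbf k_n(g)=(K(g,g_i))_i$ and $\mathbf K_n=(K(g_i,g_j))_{ij}$. A variance parameter would cancel in (2.2). A known mean $\mu$ is handled by replacing $F$ with $F-\mu$.

We call $V$ *admissible* if it is closed in $L_2(\Omega)$ and bounded in $\mathcal N_\Phi(\Omega)$ for some continuous positive definite kernel $\Phi$ on $\Omega$. By Mercer's theorem, there are orthonormal functions $\phi_j$ and numbers $a_j\ge0$ such that

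$$V\subset\Big\{\sum_j a_jt_j\phi_j:\ \sum_jt_j^2\le1\Big\},\qquad \sum_ja_j^2<\infty.\tag{2.3}$$

In particular, an admissible set is compact.

## 3. Convergence for Analytic Simulators

### 3.1 Membership in the RKHS

**Definition 1.** A functional $F$ is *Hilbert–Schmidt analytic* (HS-analytic) near $V$, with constants $M,r>0$, if it is infinitely Fréchet differentiable on $V_r=\{g:\operatorname{dist}(g,V)<r\}$ and, for all $g\in V_r$ and $k\ge0$, there is $F^{(k)}(g)\in L_2(\Omega^k)$ with

$$D^kF(g)[h_1,\dots,h_k]=\langle F^{(k)}(g),h_1\otimes\cdots\otimes h_k\rangle,\qquad \|F^{(k)}(g)\|\le Mk!\,r^{-k}.$$

Constants and bounded linear functionals are examples. The radius $r$ may be much smaller than the diameter of $V$, so no single Taylor series has to converge on all of $V$.

**Theorem 1.** *Let $V$ be admissible and let $F$ be HS-analytic near $V$ with constants $M,r$. Then $F\in\mathcal N_K(V)$ for all $\nu,\gamma>0$, and $\|F\|_{\mathcal N}\le CM$, where $C$ depends only on $V,r,\nu,\gamma$.*

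The next proposition shows that the input set, the functional and the kernel all matter. The functionals in part (2) are the nonlinear test functions of Sung et al. (2022), who take $\nu=5/2$.

**Proposition 1.**

*(1) If $V$ is a ball of $L_2(\Omega)$, then $1\notin\mathcal N_K(V)$.*

*In parts (2) and (3), let $V$ be a closed ball of $\mathcal N_\Phi(\Omega)$ centered at $0$, where $\Phi$ is continuous and $\mathcal N_\Phi(\Omega)$ is dense in $L_2(\Omega)$.*

*(2) If $\nu>2$, neither $\int_\Omega g^3$ nor $\int_\Omega\sin(g^2)$ belongs to $\mathcal N_K(V)$.*

*(3) If $K$ is replaced by a squared exponential kernel, every HS-analytic functional in its RKHS on $V$ vanishes on $V$.*

### 3.2 The convergence rate

For a design of $n$ inputs, let $q_n=\min_{i\ne j}\|g_i-g_j\|$. A sequence of designs is *well separated* if, for every $a>0$, $q_n\ge n^{-a}$ for all large $n$. This is a mild condition in infinite dimensions. An infinite-dimensional convex set contains simplices of every dimension $m$, so its maximin and quasi-uniform designs satisfy $q_n\ge c_mn^{-1/m}$ for every $m$.

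For a sequence of distinct inputs, let $e_n=F(g_n)-\hat F_{n-1}(g_n)$ be the error made in predicting the $n$th run from the earlier ones.

**Theorem 2.** *Let $V$ be admissible, $F$ be HS-analytic near $V$, and $g_1,g_2,\ldots\in V$ be distinct.*

*(1) We have $\sum_n e_n^2\le\|F\|_{\mathcal N}^2<\infty$.*

*(2) Suppose that $V$ is convex, $F$ does not vanish identically on $V$, and the sequence is dense in $V$ and well separated. Then $\sum_n n^\varepsilon e_n^2=\infty$ for every $\varepsilon>0$.*

Random designs turn this into a statement about mean squared error.

**Corollary 1.** *Let $g_1,g_2,\dots$ be independent with a distribution $P$ whose support $V$ is admissible and convex. Assume that*

$$\Pr(\|g_1-g_2\|\le t)=O(t^m)\quad\text{as }t\to0,\quad\text{for every }m.\tag{3.1}$$

*Let $F$ be HS-analytic near $V$ and not identically zero on $V$, and put $\mathrm{MSE}_n=\int(F-\hat F_n)^2dP$. Then, almost surely,*

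$$\mathrm{MSE}_n=O\Big(\frac{\log n}{n}\Big)\qquad\text{and}\qquad\sum_nn^\varepsilon\,\mathrm{MSE}_n=\infty\quad\text{for every }\varepsilon>0.$$

*In particular, $\limsup_n\log\mathrm{MSE}_n/\log n=-1$.*

For example, take $g=g_0+\sum_{j\ge1}b_j\xi_j\phi_j$, where $g_0\in\mathcal N_\Phi(\Omega)$, the $\phi_j$ are eigenfunctions of $\Phi$, and the $\xi_j$ are independent and uniform on $[-1,1]$. The assumptions on $P$ hold if all $b_j>0$ and $\sum_jb_j^2\|\phi_j\|_{\mathcal N_\Phi}^2<\infty$. The exponent is the same however fast the $b_j$ decay and however large $\nu$ is.

The reason for the lower bound is as follows. The predictor is the potential of a measure supported in $V$. In infinite dimensions, any polynomial gain over the Monte Carlo rate forces the limit of these measures to be infinitely smooth under translation. Theorem 1, applied to the derivatives of $F$, upgrades this smoothness to analyticity, which is incompatible with bounded support.

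### 3.3 Uniform error

A similar obstruction holds for the uniform error. It applies to arbitrary coefficients, so it also covers predictors with a nugget.

**Theorem 3.** *Let $V$ be admissible and $F$ be HS-analytic near $V$.*

*(1) For every $n$ there is a design of $k\le n$ inputs, depending on $F$, with $\sup_V|F-\hat F_k|\le\|F\|_{\mathcal N}\,n^{-1/2}$.*

*(2) Suppose that $V$ is convex and $F$ does not vanish identically on $V$. Let $S_n=\sum_{i=1}^n\alpha_{n,i}K(\cdot,g_{n,i})$, where the designs $\{g_{n,i}\}\subset V$ are well separated and the coefficients are arbitrary. Then, for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\ n^{1/2+\varepsilon}\sup_V|F-S_n|=\infty.$$

## 4. Application to the Scattering Problem

Consider $\Delta u+\kappa^2(1+g)u=0$ in $\mathbb R^d$, where $\kappa>0$ is fixed and the real contrast $g$ is extended by zero outside $\Omega$. Let $E$ be the outgoing fundamental solution of $-\Delta-\kappa^2$, and let

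$$\mathcal Gh(\mathbf x)=\kappa^2\int_\Omega E(\mathbf x-\mathbf x')h(\mathbf x')\,d\mathbf x'.$$

For an incident direction $\boldsymbol\vartheta$ and an observation direction $\boldsymbol\vartheta'$, put $u_0(\mathbf x)=e^{i\kappa\boldsymbol\vartheta\cdot\mathbf x}$ and $w_0(\mathbf x)=e^{-i\kappa\boldsymbol\vartheta'\cdot\mathbf x}$. The total field and, up to a constant factor, the far-field value are given by

$$u_g=u_0+\mathcal G(gu_g),\qquad u_\infty(g)=\int_\Omega w_0\,g\,u_g.\tag{4.1}$$

A *far-field output* is a fixed real linear combination of the real and imaginary parts of $u_\infty$ over finitely many pairs of directions. A principal component score with fixed loadings is an example.

**Proposition 2.**

*(1) Let $d\in\{2,3\}$, and let $V$ be admissible with $1+g>0$ on $\Omega$ for all $g\in V$. Then every far-field output is HS-analytic near $V$.*

*(2) Let $d\ge4$ and $\nu>2$, and let $V$ be a sufficiently small ball as in Proposition 1(2). Then $\operatorname{Re}u_\infty\notin\mathcal N_K(V)$.*

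Part (1) needs no weak-scattering assumption. Together with Section 3, it answers the two questions of the introduction.

**Corollary 2.** *Under the assumptions of Proposition 2(1), every far-field output belongs to $\mathcal N_K(V)$ for all $\nu,\gamma>0$. Suppose also that the output is not identically zero on $V$, and that $V$ and the inputs are as in Corollary 1. Then, almost surely, $\mathrm{MSE}_n=O(n^{-1}\log n)$, and $\mathrm{MSE}_n$ is not $O(n^{-1-\varepsilon})$ for any $\varepsilon>0$.*

## 5. Concluding Remarks

On the scattering map, the nonlinear functional-input GP converges much faster than its logarithmic bound suggests. It also has a fixed ceiling. Under the conditions of Corollary 1, neither a smoother kernel nor smoother inputs improve the exponent. This differs from sparse polynomial methods, whose rates improve with the decay of the input coefficients.

The results have several limitations. They are asymptotic, and the constant in Theorem 1 may be large, so they do not predict the accuracy of a ten-run experiment. The lower bounds exclude a faster rate but are not asserted at every $n$. The design in Theorem 3(1) uses knowledge of $F$ and is not shown to be well separated, so Theorem 3 does not determine the optimal uniform rate over all designs. Estimated kernel parameters and unbounded input distributions are not covered.

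---

# Supplementary Materials

Let $W$ be an isonormal Gaussian process on $L_2(\Omega)$. Let $\rho$ be an independent real random variable with density

$$p(\rho)\propto|\rho|^{-2\nu-1}\exp(-2\nu\gamma^2/\rho^2).$$

The standard integral formula for $B_\nu$ gives

$$K(g,g')=\mathbb E\,e^{-\rho^2\|g-g'\|^2/2}=\mathbb E\,e^{i\rho W(g-g')}.$$

The measures $\lambda$ below are real and finitely supported. Put

$$\hat\lambda=\int e^{i\rho W(g)}d\lambda(g),\qquad\text{so that}\qquad\|\hat\lambda\|_2^2:=\mathbb E|\hat\lambda|^2=\iint K\,d\lambda\,d\lambda.$$

A function $F$ lies in $\mathcal N_K(V)$ with norm at most $C$ if and only if $|\int Fd\lambda|\le C\|\hat\lambda\|_2$ for all $\lambda$ on $V$. In that case the Riesz theorem gives a square integrable random variable $Y$ with $F(g)=\mathbb E[e^{i\rho W(g)}Y]$ on $V$. We say that $Y$ *represents* $F$.

## S1. Proof of Theorem 1

We need an estimate that recovers an exponential sum near the origin from its values away from the origin.

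**Lemma 1.** *Let $\varphi(z)=\sum_jb_je^{izt_j}$ be a finite sum with $b_j\in\mathbb C$ and $t_j\in[-T,T]$. For $J>0$ and $R\ge1$,*

$$\sup_{|z|\le R/2}|\varphi(z)|^2\le C_J\,e^{3TR}R^{2J}\int_{|t|\ge R}|\varphi(t)|^2|t|^{-2J}dt.$$

*Proof.* By scaling, it suffices to take $R=1$. On the plane slit along $\{t\in\mathbb R:|t|\ge1\}$, let $s(z)=\sqrt{1-z^2}$ have positive real part. From $|1-z^2|\ge|z|^2-1$ we obtain $\operatorname{Re}s\ge|\operatorname{Im}z|$ and $|1+s|\ge\max(1,|z|)$.

Hence $G=\varphi e^{-Ts}(1+s)^{-J}$ is holomorphic and $O(|z|^{-J})$. Its boundary values on both sides of the slits are at most $|\varphi(t)||t|^{-J}$ in modulus. For $|z|\le1/2$, Cauchy's formula gives

$$|G(z)|\le\frac2\pi\int_{|t|\ge1}|\varphi(t)||t|^{-J-1}dt.$$

The Cauchy–Schwarz inequality and $|s(z)|\le3/2$ complete the proof. ∎

*Proof of Theorem 1.* Put $\delta=r/4$. Let $\theta<\min(\delta,1/4)$ be a positive number, to be chosen depending only on $r$. Choose $m$ with $\sum_{j>m}a_j^2\le\theta^2$ in (2.3). Write $g=g'+g''$, where $g'$ is the projection onto $\operatorname{span}(\phi_1,\dots,\phi_m)\cong\mathbb R^m$. Then $\|g''\|\le\theta$ on $V$. Let $V'$ be the projection of $V$.

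In this proof, $C$ and $c$ depend only on $r$. The constant $C_*$ may also depend on $m,\theta,V,\nu,\gamma$, but not on $k,j,\lambda$ or $M$.

Fix $\lambda$ on $V$. At each atom of $\lambda$, Taylor's formula gives

$$F(g)=\sum_{k\ge0}\langle U_k(g'),(g'')^{\otimes k}\rangle.$$

Here $U_k$ is the projection of $F^{(k)}/k!$ onto the $k$th tensor power of the finite-dimensional space spanned by the parts $g''$ of the atoms. Throughout, $\ell=k+1$.

*Step 1: a Fourier representation of $U_k$.* We use cutoffs of Ehrenpreis type (Hörmander, 1990, Chapter 1). Fix an even Gevrey bump $\zeta\in C_c^\infty(-1,1)$ with integral one and $|\hat\zeta(t)|\le C_0e^{-2|t|^{2/3}}$. For $z\in\mathbb C^m$ we have $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$. By the Paley–Wiener theorem, $\hat\zeta(\delta|\eta|/\ell)^\ell$ is therefore the Fourier transform of a smooth function on $\mathbb R^m$ with integral one, supported in the ball of radius $\delta$.

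Let $\chi_\ell$ be the convolution of this function with the indicator of the $\delta$-neighborhood of $V'$. Then $\chi_\ell=1$ on $V'$, its support lies in $V_r$, and

$$|\hat\chi_\ell(\eta)|\le C_*C_0^\ell\exp\big(-2\ell^{1/3}(\delta|\eta|)^{2/3}\big).$$

For an integer $j\ge\ell$, put $s_j=j^{3/2}\ell^{-1/2}/\delta\ge j/\delta$. For a unit vector $e$ and $0\le i\le j$, Fourier inversion and Definition 1 give

$$|\partial_e^i\chi_\ell|\le C_*C_0^\ell\sup_{s>0}s^ie^{-\ell^{1/3}(\delta s)^{2/3}}\le C_*C_0^\ell s_j^i,$$

$$\|\partial_e^iU_k\|\le M\frac{(k+i)!}{k!}r^{-k-i}\le Mr^{-k}s_j^i.$$

Define $\hat U_k$ by $\chi_\ell U_k(x)=\int e^{i\eta\cdot x}\hat U_k(\eta)d\eta$. Leibniz's rule and integration by parts yield

$$\|\hat U_k(\eta)\|\le C_*MC_0^\ell r^{-k}\min\{1,(2s_j/|\eta|)^j\}.$$

Let $y=\ell^{1/3}(\delta|\eta|/6)^{2/3}$. If $y\ge\ell$, take $j=\lfloor y\rfloor$, so that $2s_j\le|\eta|/3$. Otherwise use the bound $1$. In both cases the minimum is at most $\exp(\ell-y)$. Therefore

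$$\|\hat U_k(\eta)\|\le C_*MC^\ell\exp(-c\,\ell^{1/3}|\eta|^{2/3}).\tag{S1.1}$$

*Step 2: moments of $\lambda$.* Define

$$\mathcal M_k(\eta)=\int e^{i\eta\cdot g'}(g'')^{\otimes k}d\lambda,\qquad\varphi_\eta(z)=\int e^{i\eta\cdot g'+izW(g'')}d\lambda.$$

Let $p_m(\eta,t)=p(t)(2\pi t^2)^{-m/2}e^{-|\eta|^2/(2t^2)}$ and

$$I(\eta)=\int\mathbb E|\varphi_\eta(t)|^2p_m(\eta,t)\,dt.$$

Conditioning on $\rho$ and on $\rho W(\phi_1),\dots,\rho W(\phi_m)$ shows that $\int I(\eta)d\eta=\|\hat\lambda\|_2^2$.

The frequencies $W(g'')$ of $\varphi_\eta$ are bounded by

$$h=\Big(\sum_{j>m}a_j^2W(\phi_j)^2\Big)^{1/2}.$$

Jensen's inequality gives $\mathbb Ee^{h^2/(4\theta^2)}\le\sqrt2$. With $T=4\theta\sqrt\ell$, it follows that $\Pr(h>T)\le\sqrt2e^{-4\ell}$.

The variable $Q=\varphi_\eta^{(k)}(0)$ is a Gaussian polynomial of degree at most $k$. Its component in the $k$th Wiener chaos has squared norm $k!\|\mathcal M_k(\eta)\|^2$. Hypercontractivity states that $\|Q\|_4\le3^{k/2}\|Q\|_2$ (Janson, 1997, Chapter 5). Thus

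$$\mathbb E|Q|^21_{h>T}\le3^k\Pr(h>T)^{1/2}\,\mathbb E|Q|^2\le\tfrac12\mathbb E|Q|^2,$$

and consequently

$$k!\,\|\mathcal M_k(\eta)\|^2\le2\,\mathbb E|Q|^21_{h\le T}.\tag{S1.2}$$

Put $x=(T|\eta|)^{2/3}$, $R=(\ell+x)/T\ge1$ and $2J=2\nu+1+m$. Cauchy's estimate and $2/R\le8\theta/\sqrt\ell$ give

$$|Q|^2/k!\le(8\theta)^{2k}\sup_{|z|\le R/2}|\varphi_\eta(z)|^2.$$

We have $R^{2J}\le C_*e^{TR}$, because $T\ge4\theta$. We also have $|\eta|^2/R^2\le x$, so $|t|^{-2J}\le C_*e^{x/2}p_m(\eta,t)$ for $|t|\ge R$. Applying Lemma 1 on the event $\{h\le T\}$ in (S1.2) gives

$$\|\mathcal M_k(\eta)\|\le C_*(8e^2\theta)^k\exp\big(3(4\theta)^{2/3}\ell^{1/3}|\eta|^{2/3}\big)I(\eta)^{1/2}.\tag{S1.3}$$

*Step 3: summation.* With the bilinear pairing of tensors,

$$\int Fd\lambda=\sum_k\int\langle\hat U_k(\eta),\mathcal M_k(\eta)\rangle\,d\eta.$$

The constants $C,c$ in (S1.1) do not depend on $m$. We may therefore choose $\theta$ with $3(4\theta)^{2/3}\le c/2$ and $8e^2C\theta\le1/2$. Then (S1.1), (S1.3) and the Cauchy–Schwarz inequality give

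$$\Big|\int Fd\lambda\Big|\le C_*M\sum_k2^{-k}\int e^{-c|\eta|^{2/3}/2}I(\eta)^{1/2}d\eta\le C_*M\|\hat\lambda\|_2.\qquad∎$$

We record a consequence. For $v\in L_2(\Omega)$, the derivative $\partial_v^jF$ is HS-analytic with constants $Mj!(2\|v\|/r)^j$ and $r/2$, since $(k+j)!\le2^{k+j}k!j!$. Hence there is $C_1$, independent of $j$, such that

$$\|\partial_v^jF\|_{\mathcal N}\le C_1^{j+1}j!\qquad(j\ge0).\tag{S1.4}$$

## S2. Proof of Proposition 1

(1) Translate the center of the ball to $0$, and suppose that $Y$ represents $1$. For an orthonormal basis $(\phi_k)$, the variables $e^{i\rho tW(\phi_k)}$ converge weakly to $e^{-\rho^2t^2/2}$. Thus $\mathbb E[e^{-\rho^2t^2/2}Y]=1$ for small $t>0$. The left side is analytic in $t>0$ and tends to zero at infinity, which is a contradiction.

(2) Suppose that $Y$ represents $F$. Let $g$ lie in the open ball and let $h\in\mathcal N_\Phi(\Omega)$. Since $\nu>2$, we have $\mathbb E\rho^4<\infty$, and

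$$\partial_h^2F(g)=\mathbb E[W(h)^2Y'],\qquad Y'=-\mathbb E[\rho^2e^{i\rho W(g)}Y\mid W]\in L_2.$$

The variable $W(h)^2-\|h\|^2$ is the double Wiener integral of $h\otimes h$. Therefore

$$\partial_h^2F(g)=c\|h\|^2+\langle A,h\otimes h\rangle,\qquad c=\mathbb EY',\quad A\in L_2(\Omega^2).\tag{S2.1}$$

For $F(g)=\int_\Omega f(g)$, the second derivative is multiplication by $f''(g)$. By (S2.1), multiplication by $f''(g)-c$ is compact, so $f''(g)$ is constant on $\Omega$. This fails for $f(t)=t^3$ and $f(t)=\sin(t^2)$ whenever $g$ is continuous and nonconstant.

(3) For the squared exponential kernel, $\rho$ is a nonzero constant, and (S2.1) holds with $c=-\rho^2F(g)$. The identity is not a Hilbert–Schmidt operator, so an HS-analytic $F$ must have $c=0$. Hence $F$ vanishes on the open ball, and on $V$ by continuity. ∎

## S3. Proofs of Theorems 2 and 3

In this section, $V$ is admissible and $F$ is HS-analytic near $V$. For a design $g_1,\dots,g_n$ in $V$ and coefficients $\boldsymbol\alpha$, we write

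$$\lambda=\sum_i\alpha_i\delta_{g_i},\qquad S=\sum_i\alpha_iK(\cdot,g_i),$$

so that $\|S\|_{\mathcal N}=\|\hat\lambda\|_2$. The $\ell_p$ norm of $\boldsymbol\alpha$ is $|\boldsymbol\alpha|_p$. Three lemmas are needed. The first is a stability estimate obtained from the scale mixture, in the manner of Narcowich and Ward (1991).

**Lemma 2.** *On the event $\rho^2q_n^2\ge2\log(2n)$,*

$$\tfrac12|\boldsymbol\alpha|_2^2\le\mathbb E(|\hat\lambda|^2\mid\rho)\le\tfrac32|\boldsymbol\alpha|_2^2.$$

*In particular, the smallest eigenvalue of $\mathbf K_n$ is at least $n^{-o(1)}$ for well-separated designs.*

*Proof.* On this event, the matrix $(e^{-\rho^2\|g_i-g_j\|^2/2})_{ij}$ has unit diagonal and off-diagonal row sums at most $1/2$. The last claim follows from $\Pr(|\rho|\ge t)\ge ct^{-2\nu}$ for $t\ge1$. ∎

The second lemma uses the singularity of $\psi$ at zero to show that a good approximation to a smooth functional has small coefficients.

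**Lemma 3.** *Let $V$ be convex and the designs be well separated. For every $a>0$, all sufficiently large $n$ and all $\boldsymbol\alpha$,*

$$|\boldsymbol\alpha|_\infty\le n^a\sup_V|F-S|+n^{-1}.$$

*Proof.* Put $\omega(s)=s^\nu$ if $\nu\notin\mathbb N$, and $\omega(s)=s^\nu\log s$ otherwise. The series for $B_\nu$ gives

$$\psi(\gamma\sqrt s)=\pi(s)+c_\nu\omega(s)+o(s^\nu)\qquad(s\to0),\tag{S3.1}$$

where $c_\nu\ne0$ and $\pi$ is a polynomial of degree at most $\nu$. Let $\tau=n^{-a/(4\nu)}$, and fix an integer $L>2\nu$ with $\tau^{L-2\nu}\le n^{-2}$.

Since $V$ is compact and carries well-separated designs, it is not contained in a line. For $g\in V$, choose a segment $y(t)$, $t\in[0,1]$, in $V$ whose line misses $g$. The quadratic $Q_g(t)=\|y(t)-g\|^2$ has two simple nonreal roots, so $\omega\circ Q_g$ is not a polynomial. Hence there is a finitely supported measure $\beta$ on $[0,1]$ that annihilates polynomials of degree less than $L$ and satisfies $\int\omega\circ Q_g\,d\beta=2$. By continuity and compactness, finitely many pairs $(y,\beta)$ suffice to ensure that every $g\in V$ has a pair with $\int\omega\circ Q_g\,d\beta\ge1$.

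Use such a pair for $g=g_i$, and define

$$\mathcal DG=\tau^{-2\nu}\int G\big(g_i+\tau(y(t)-g_i)\big)\,d\beta(t).$$

All evaluation points lie in $V$. The following bounds hold uniformly in $i$ for large $n$.

- By (S3.1), $|\mathcal DK(\cdot,g_i)|\ge|c_\nu|/2$. For integer $\nu$, the term containing $\log\tau$ is a polynomial in $t$ of degree $2\nu$ and is annihilated.
- Taylor's formula gives $|\mathcal DF|\le C\tau^{L-2\nu}$.
- For $j\ne i$, the evaluation segment is at distance at least $q_n/2$ from $g_j$. Unit directional derivatives of order $L$ of $e^{-\rho^2\|g\|^2/2}$ are at most $C\|g\|^{-L}$, uniformly in $\rho$. Hence $|\mathcal DK(\cdot,g_j)|\le C\tau^{L-2\nu}q_n^{-L}$.

Applying $\mathcal D$ to $F-S$ gives

$$|\boldsymbol\alpha|_\infty\le Cn^{a/2}\sup_V|F-S|+Cn^{-2}+Cn^{-1}q_n^{-L}|\boldsymbol\alpha|_\infty.$$

Since $n^{-1}q_n^{-L}\to0$, the last term can be absorbed. ∎

The third lemma is the main step.

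**Lemma 4.** *Let $V$ be convex. For $n=2,4,8,\dots$, let $S_n$ have coefficients $\boldsymbol\alpha_n$ on well-separated designs of size $n$. If*

$$\|F-S_n\|_{\mathcal N}+|\boldsymbol\alpha_n|_2=O(n^{-b})$$

*for some $b>0$, then $F=0$ on $V$.*

*Proof.* The corresponding variables $\hat\lambda_n$ converge in $L_2$ to some $Z$, and $|\boldsymbol\alpha_n|_1=O(\sqrt n)$. Fix distinct $y_0,y_1\in V$, and put $v=y_1-y_0$ and $\xi=\rho W(v)$.

*Step 1: differentiating $\lambda_n$ within $V$.* Fix an even $j\ge2$. Choose $a>0$ with $2aj<b$, and an integer $L>j$ with $aL>2aj+1$. Constants in this step may depend on $j$.

For $t=(t_0,t_1)$ in the triangle $\{t_0,t_1\ge0,\ t_0+t_1\le1\}$, let

$$H_tg=g+t_0(y_0-g)+t_1(y_1-g).$$

This map sends $V$ into $V$ and multiplies distances by $1-t_0-t_1$. For smooth $G$,

$$(\partial_{t_1}-\partial_{t_0})^jG(H_tg)\big|_{t=0}=\partial_v^jG(g).$$

Choose a finitely supported measure $\beta$ on the triangle that agrees with $(\partial_{t_1}-\partial_{t_0})^j|_{t=0}$ on polynomials of degree less than $L$. With $\tau=n^{-2a}$, define a measure on $V$ by

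$$\mu_n=\tau^{-j}\int(H_{\tau t})_*\lambda_n\,d\beta(t),$$

where the star denotes the image measure. Taylor's formula gives

$$\int Fd\mu_n=\int\partial_v^jF\,d\lambda_n+O(\sqrt n\,\tau^{L-j})=\int\partial_v^jF\,d\lambda_n+o(1).\tag{S3.2}$$

Apply the same formula to $g\mapsto e^{i\rho W(g)}$. The derivatives of order $L$ in $t$ are bounded by $|\rho|^L(|W(y_0-g)|+|W(y_1-g)|)^L$. On the event $A_n=\{|\rho|\le n^a\}$ we therefore have

$$\big\|(\hat\mu_n-(i\xi)^j\hat\lambda_n)1_{A_n}\big\|_2\le C\sqrt n\,\tau^{L-j}n^{aL}\to0.$$

Each measure $(H_{\tau t})_*\lambda_n$ has coefficients $\boldsymbol\alpha_n$ and, for large $n$, separation at least $q_n/2$. Lemma 2 then gives

$$\|\hat\mu_n1_{A_n^c}\|_2\le Cn^{2aj}|\boldsymbol\alpha_n|_2\to0.$$

Hence

$$\big\|\hat\mu_n-(i\xi)^j\hat\lambda_n1_{A_n}\big\|_2\to0.\tag{S3.3}$$

On $A_n\cap\{|W(v)|\le n^a\}$ we have $|\xi|\le n^{2a}$. The rest of $A_n$ contributes $o(1)$ to $\|\xi^j\hat\lambda_n1_{A_n}\|_2$, by $|\hat\lambda_n|\le C\sqrt n$ and the Gaussian tail of $W(v)$. Thus $\|\hat\mu_n\|_2\le Cn^{2aj}$, and

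$$\Big|\int(F-S_n)\,d\mu_n\Big|\le Cn^{2aj-b}\to0.\tag{S3.4}$$

*Step 2: exponential moments.* We have $\mathbb E[\hat\mu_n\overline{\hat\lambda_n}]=\int S_nd\mu_n$. Combining this with (S3.2)–(S3.4) gives

$$\mathbb E\big[\xi^j|\hat\lambda_n|^21_{A_n}\big]=(-1)^{j/2}\int\partial_v^jF\,d\lambda_n+o(1)\le\|\partial_v^jF\|_{\mathcal N}\|F\|_{\mathcal N}+o(1).$$

Apply Fatou's lemma along an almost surely convergent subsequence, and then (S1.4). For all even $j$,

$$\mathbb E[\xi^j|Z|^2]\le C_1^{j+1}j!\,\|F\|_{\mathcal N}.$$

Since $C_1$ does not depend on $j$, we conclude that $\mathbb E[e^{c|\xi|}|Z|^2]<\infty$ for some $c>0$.

*Step 3: analytic continuation.* Choose $t_*$ so large that $V^0=V+[0,1]v$ and $V^1=V+t_*v$ are more than $2r$ apart. Their union is admissible. The functional equal to $0$ near $V^0$ and to $F(\cdot-t_*v)$ near $V^1$ is HS-analytic near this union. By Theorem 1, it is represented there by some $Y$.

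By Step 2, the function $\Xi(t)=\mathbb E[e^{it\xi}ZY]$ is holomorphic in a strip around the real axis. Multiplying $\hat\lambda_n$ by $e^{it\xi}$ corresponds to translating $\lambda_n$ by $tv$. Hence $\Xi=0$ on $[0,1]$, whereas

$$\Xi(t_*)=\lim_n\int Fd\lambda_n=\lim_n\langle F,S_n\rangle_{\mathcal N}=\|F\|_{\mathcal N}^2.$$

The identity theorem gives $\|F\|_{\mathcal N}=0$. ∎

*Proof of Theorem 2.* Let $\sigma_k^2\le1$ be the GP variance at $g_k$ given the earlier inputs. The Cholesky factorization of $\mathbf K_n$ gives

$$\|\hat F_n\|_{\mathcal N}^2=\mathbf y_n^T\mathbf K_n^{-1}\mathbf y_n=\sum_{k\le n}e_k^2/\sigma_k^2.$$

By Theorem 1, $F\in\mathcal N_K(V)$, and $\hat F_n$ is its orthogonal projection onto the span of $K(\cdot,g_1),\dots,K(\cdot,g_n)$. This proves (1).

For (2), suppose that $\sum_nn^\varepsilon e_n^2<\infty$. Density of the sequence implies $\hat F_n\to F$ in $\mathcal N_K(V)$. Lemma 2 gives $\sigma_k^2\ge k^{-o(1)}$. Therefore

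$$\sup_V|F-\hat F_n|^2\le\|F-\hat F_n\|_{\mathcal N}^2=\sum_{k>n}e_k^2/\sigma_k^2=O(n^{-\varepsilon/2}).$$

Regard the coefficient vectors $\boldsymbol\alpha_n$ of $\hat F_n$ as elements of $\ell_2$ by appending zeros. By Lemma 2,

$$|\boldsymbol\alpha_{2n}-\boldsymbol\alpha_n|_2\le n^{o(1)}\|\hat F_{2n}-\hat F_n\|_{\mathcal N}=O(n^{-\varepsilon/5}).$$

Along powers of two, $\boldsymbol\alpha_n$ thus converges in $\ell_2$ at rate $n^{-\varepsilon/5}$. Lemma 3 with $a=\varepsilon/8$ shows that $|\boldsymbol\alpha_n|_\infty\to0$, so the limit is zero. Lemma 4 now gives $F=0$ on $V$, a contradiction. ∎

*Proof of Theorem 3.* For (1), choose $g_k$ to maximize $|F-\hat F_{k-1}|$ over $V$, stopping if the maximum is zero. This is the $f$-greedy rule; see Wenzel, Santin and Haasdonk (2023). It gives $|e_k|=\sup_V|F-\hat F_{k-1}|$. By Theorem 2(1), one of the first $n$ of these errors is at most $\|F\|_{\mathcal N}n^{-1/2}$.

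For (2), suppose that $\sup_V|F-S_n|=O(n^{-1/2-\varepsilon})$, where we may assume $\varepsilon\le1/2$. Lemma 3 gives $|\boldsymbol\alpha_n|_\infty=O(n^{-1/2-\varepsilon/2})$. Hence $|\boldsymbol\alpha_n|_2=O(n^{-\varepsilon/2})$ and $|\boldsymbol\alpha_n|_1=O(\sqrt n)$. It follows that

$$\|S_{2n}-S_n\|_{\mathcal N}^2=\int(S_{2n}-S_n)\,d(\lambda_{2n}-\lambda_n)=O(n^{-\varepsilon}).$$

Along powers of two, $S_n$ converges in $\mathcal N_K(V)$ at rate $n^{-\varepsilon/2}$, and its limit is the uniform limit $F$. Lemma 4 again gives a contradiction. ∎

## S4. Proof of Corollary 1

The inputs are almost surely distinct and dense in $V$. By (3.1), $\Pr(q_n\le n^{-a})=O(n^{2-am})$ for every $m$. The Borel–Cantelli lemma shows that they are almost surely well separated.

We have $\mathbb E[e_{n+1}^2\mid g_1,\dots,g_n]=\mathrm{MSE}_n$. A sum of nonnegative adapted variables is almost surely finite on the event where the sum of their conditional expectations is finite. Theorem 2(2), applied with rational $\varepsilon$, therefore gives the divergence statement.

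For functions in an RKHS, the upper bound is known (Bach, 2017). We include a short proof based on the residual recursion used by Chen et al. (2025). On $\mathcal N_K(V)$, let

$$\Sigma=\int K(\cdot,g)\otimes K(\cdot,g)\,dP(g),$$

which has trace one. Let $\Pi_n$ project onto the functions vanishing at $g_1,\dots,g_n$, and put $A_n=\Sigma^{1/2}\Pi_n\Sigma^{1/2}$. Then $\mathrm{MSE}_n\le\|A_n\|\,\|F\|_{\mathcal N}^2$.

Since $K(g,g)=1$,

$$\Pi_n-\Pi_{n+1}\succeq\Pi_nK(\cdot,g_{n+1})\otimes\Pi_nK(\cdot,g_{n+1}).$$

Thus $A_n$ decreases, and the conditional expectation of $A_n-A_{n+1}$ dominates $A_n^2$. For an integer $s\ge1$, Jensen's inequality in an eigenbasis of $A_{n+1}$ gives $\operatorname{tr}A_{n+1}^s\le\operatorname{tr}(A_n^{s-1}A_{n+1})$. Hence

$$\mathbb E\operatorname{tr}A_{n+1}^s\le\mathbb E\operatorname{tr}A_n^s-\mathbb E\operatorname{tr}A_n^{s+1}.$$

Summing over $N$ consecutive steps gives $\mathbb E\operatorname{tr}A_{n+N}^{s+1}\le N^{-1}\mathbb E\operatorname{tr}A_n^s$. By iteration, $\mathbb E\operatorname{tr}A_{sN}^{s+1}\le N^{-s}$. With $s=\lceil\log n\rceil$ and $N=\lfloor n/s\rfloor$, Markov's inequality gives

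$$\Pr(\|A_n\|>e^3/N)\le Ne^{-3s}\le n^{-2}.$$

The Borel–Cantelli lemma completes the proof. ∎

## S5. Proof of Proposition 2

(1) We use the classical fact that $u\mapsto u-\mathcal G(gu)$ is invertible on $C(\Omega)$ when $g$ is real and continuous on $\Omega$ with $1+g>0$. It follows from the Fredholm alternative, Rellich's lemma and unique continuation (Colton and Kress, 2019, Chapter 8). We denote this operator by $I-\mathcal Gg$.

For $d\le3$, $\sup_{\mathbf x\in\Omega}\|E(\mathbf x-\cdot)\|<\infty$, so $\mathcal G$ is bounded from $L_2(\Omega)$ to $C(\Omega)$. Hence $I-\mathcal Gg$ depends continuously on $g\in L_2(\Omega)$ in the operator norm of $C(\Omega)$. Since $V$ is compact, the inverses exist and are uniformly bounded on some neighborhood $V_r$.

Put $w_g=(I-\mathcal Gg)^{-1}w_0$ and $\mathcal G_g=(I-\mathcal Gg)^{-1}\mathcal G$. On $V_r$, one constant $B$ bounds $\|u_g\|_\infty$, $\|w_g\|_\infty$ and the norm of $\mathcal G_g:L_2(\Omega)\to C(\Omega)$. The last bound means that $\mathcal G_g$ has a kernel with $\sup_{\mathbf x}\|\mathcal G_g(\mathbf x,\cdot)\|\le B$.

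Substitute $w_0=w_g-\mathcal G(gw_g)$ in (4.1) and use the symmetry of $E$. This gives

$$u_\infty(g+h)=\int_\Omega g\,w_gu_0+\int_\Omega w_g\,h\,u_{g+h}=u_\infty(g)+\int_\Omega w_g\,h\,u_{g+h}.$$

Also $u_{g+h}=u_g+\mathcal G_g(hu_{g+h})$. For small $\|h\|$, the Neumann series gives

$$u_\infty(g+h)=u_\infty(g)+\sum_{k\ge1}\int_{\Omega^k}A_k\,h^{\otimes k},$$

where

$$A_k=w_g(\mathbf x_1)\,\mathcal G_g(\mathbf x_1,\mathbf x_2)\cdots\mathcal G_g(\mathbf x_{k-1},\mathbf x_k)\,u_g(\mathbf x_k).$$

As in the Born series estimates of Moskow and Schotland (2008), integrate $|A_k|^2$ successively in $\mathbf x_k,\dots,\mathbf x_1$. This gives $\|A_k\|\le|\Omega|^{1/2}B^{k+1}$. The $k$th derivative is $k!$ times the symmetrization of $A_k$. After decreasing $r$ so that $r\le1/B$, the real and imaginary parts of $u_\infty$ satisfy Definition 1, and so do their linear combinations.

(2) On a small ball, the Neumann series for (4.1) converges in $C(\Omega)$. The second derivative of $\operatorname{Re}u_\infty$ at $0$ has kernel

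$$\kappa^2\operatorname{Re}\big[E(\mathbf x-\mathbf x')\{w_0(\mathbf x)u_0(\mathbf x')+w_0(\mathbf x')u_0(\mathbf x)\}\big].$$

This kernel is weakly singular, so it defines a compact operator. If $\operatorname{Re}u_\infty\in\mathcal N_K(V)$, then (S2.1) holds with $c=0$, and the kernel is square integrable.

Near a diagonal point at which $\cos(\kappa(\boldsymbol\vartheta-\boldsymbol\vartheta')\cdot\mathbf x)\ne0$, however, its modulus is comparable to $|\mathbf x-\mathbf x'|^{2-d}$. This is not square integrable for $d\ge4$. ∎
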